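\documentclass[journal]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[final]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{ass}{Assumption}
\newtheorem{rmk}{Remark}
\newtheorem{defi}{Definition}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Short proofs of the degeneracy theorems for the constrained perfect phylogeny mixture model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the perfect phylogeny mixture (PPM) model, many trees may fit the same noiseless mutation frequencies. Marangola, Sheikholeslami and Bento \cite{msb} showed that the extended longitudinal conditions leave the expected number of such trees unchanged. They assume that, almost surely, the true evolution obeys these conditions, has no exact ties between positive sums of abundances, and has no child born at the moment its parent dies. Their proof uses more than a dozen lemmas.

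We give a direct proof that takes about half a page and uses no lemma. It writes each inferred abundance in terms of path sums on the true tree, in which only one node counts positively. The argument is deterministic and does not need the assumption on simultaneous births and deaths. We also give a short proof of their theorem on dynamic constraints, for Brownian abundances in the limit of fine sampling. In that setting our proof excludes every incorrect tree, whereas theirs considers trees that differ from the truth by one leaf.
\end{abstract}

\section{Introduction}

Bulk sequencing of a tumor reveals how common each mutation is, but not which mutations occur in the same cells. The Perfect Phylogeny Mixture (PPM) model connects the two by supposing that a mutation arises once and is never lost \cite{trap,ancestree}. The observed frequencies $F$, the true ancestry $U^*$ and the true mutant abundances $M^*$ then satisfy
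\begin{equation}\label{eq:ppm}
F=U^*M^*.
\end{equation}
The same $F$ often has other factorizations $UM$. This is called \emph{degeneracy}.

For example, let mutant $1$ be the true parent of mutants $2$ and $3$. The chain $1\to2\to3$ reproduces the data with abundances
\begin{equation}\label{eq:example}
M^*_{1,t}+M^*_{3,t},\qquad M^*_{2,t}-M^*_{3,t},\qquad M^*_{3,t}.
\end{equation}
It is thus a second solution whenever mutant $3$ never outnumbers mutant $2$.

One may hope to discard such solutions by using the order of the samples in time. The \emph{longitudinal conditions} (LC) of Myers, Satas and Raphael \cite{calder} require that extinction be permanent and that no child be born after its parent's death. The \emph{dynamic constraints} (DC) of Marangola, Sheikholeslami and Bento \cite{msb} bound how much the abundances fluctuate. The latter authors proved that, on a broad ensemble of noiseless problems, a slightly strengthened form of the LC removes no solutions on average. They also showed that, on a Brownian ensemble, the DC remove the solutions with one misplaced leaf. Our purpose is to give short, self-contained proofs of these results.

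\subsection{Paper organization and summary of main results}

Sections \ref{sec:notation} and \ref{sec:background} fix the notation and the model, and Section \ref{sec:related} compares our arguments with earlier ones. Section \ref{sec:main} contains the results, and Section \ref{sec:conclusion} concludes.
\begin{itemize}
\item Section \ref{sec:elc} proves that, if the ground truth obeys the extended LC and has no ties, then every solution of the noiseless problem obeys them too. This gives Theorems 1 and 2 of \cite{msb} with one hypothesis fewer.
\item Section \ref{sec:dc} proves that, for Brownian abundances and in the limit of fine sampling, only the true tree satisfies the DC. Together with a short computation in the Appendix, this gives Theorem 3 of \cite{msb}.
\end{itemize}
The two parts are independent, and neither uses a result of \cite{msb}.

\section{Notation}\label{sec:notation}

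\noindent\textbf{Indices.} There are $q$ mutants, labeled by $[q]=\{1,\dots,q\}$. Time ranges over $[n]$, except in Section \ref{sec:dc} and the Appendix, where it ranges over the real interval $[0,n]$.

\noindent\textbf{Trees.} Every tree has node set $[q]$ and a single root. We identify a tree with its \emph{ancestry matrix} $U$, where $U_{i,j}$ is $1$ if $i$ lies on the path from the root to $j$, endpoints included, and is $0$ otherwise. The set of children of $v$ in $U$ is $\partial v$.

\noindent\textbf{Ground truth.} A star marks a true quantity. The true tree is $U^*$ and its root is $r^*$. The terms \emph{true parent} and \emph{true path} refer to $U^*$.

\noindent\textbf{Matrices.} Inequalities hold entrywise. We write $M_{i,:}$ for a row, $M_{:,t}$ for a column, ${\bf e}_j$ for a standard basis vector, and $\|\cdot\|$ for the Euclidean or Frobenius norm.

\section{Background}\label{sec:background}

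\subsection{Inference and degeneracy in the PPM model}

We observe \eqref{eq:ppm} exactly, with $M^*\geq0$. A candidate tree $U$ determines its abundances $M=U^{-1}F$. Indeed, $F=UM$ says that $F_{v,t}$ is the total abundance in the subtree of $v$, so
\begin{equation}\label{eq:inverse}
M_{v,t}=F_{v,t}-\sum_{w\in\partial v}F_{w,t}.
\end{equation}
In particular, $U^{-1}$ has integer entries.

We call $U$ a \emph{solution} if $M\geq0$. One may also prescribe or bound the column sums of $M$. The results of Section \ref{sec:elc} hold with or without such a requirement, because they apply to every $U$ with $M\geq0$.

\subsection{Longitudinal conditions}

The next two definitions are Definitions 3 and 4 of \cite{msb}, where $b_v$ and $d_v$ are written $t_v^{\min}$ and $t_v^{\max}$.

\begin{defi}[Birth and death times]\label{def:times}
For $v\in[q]$, let
\begin{align*}
b_v&=\min\{t\in[n]:F_{v,t}>0\},\\
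d_v&=\min\{t\in[n]:t\geq b_v,\ M_{v,t}=0\}.
\end{align*}
If the first set is empty, put $b_v=1$. If the second is empty, put $d_v=n+1$; any constant larger than $n$ yields the same conditions below.
\end{defi}

\begin{defi}[Extended longitudinal conditions (ELC)]
The pair $(U,M)$ satisfies the ELC if, for all $v,w\in[q]$ and $t\in[n]$,
\begin{align}
&t\geq d_v\implies M_{v,t}=0,\label{eq:extinct}\\
&w\in\partial v\implies b_w\leq d_v,\label{eq:lineage}\\
&b_v<d_v.\label{eq:seen}
\end{align}
\end{defi}

Conditions \eqref{eq:extinct} and \eqref{eq:lineage} are the LC of \cite{calder}, and \eqref{eq:seen} was added in \cite{msb}. Birth times depend on $F$ alone, so all candidate trees share them. Death times depend on the tree, and we write $d_v^*$ for those of $(U^*,M^*)$.

\section{Related work}\label{sec:related}

Formula \eqref{eq:inverse} and the resulting test for solutions appear in \cite{trap,ancestree}. The first of these papers uses exact equalities between sums of frequencies to detect absent mutants. The number of solutions without temporal constraints is bounded and studied numerically in \cite{pradhan,qi}.

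The closest work is \cite{msb}, which contains the only earlier proofs of these theorems that we know. Its treatment of the ELC introduces a second definition of birth and death times, proves two reformulations of the ELC, and handles the normalization of $M$ separately. It then shows, by case analysis, that each reformulated condition fails with probability zero.

We keep one idea from that proof: a row of $M$ is an integer combination of rows of $M^*$, and the absence of ties prevents cancellation. What we add is to read the coefficients as sums along true paths. Since we also retain the original birth times, which are common to both trees, we can then check the ELC directly. We need no reformulation, and no cases according to how two nodes are related in the two trees.

For the DC, \cite{msb} applies concentration of Brownian increments to a single leaf move. We apply the same idea to the whole matrix $U^{-1}U^*$. The probability that two trajectories stay ordered is extracted in \cite{msb} from a Bessel series for Brownian motion in a wedge \cite{metzler}. We use instead the path-switching argument of Karlin and McGregor \cite{km}; see \cite{grabiner} for its general form in the presence of a wall.

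\section{Main results}\label{sec:main}

\subsection{Degeneracy under the ELC}\label{sec:elc}

A \emph{tie} at time $t$ is a relation
\begin{equation}\label{eq:tie}
\sum_{j\in\mathcal S_1}M^*_{j,t}=\sum_{j\in\mathcal S_2}M^*_{j,t}>0,
\end{equation}
where $\mathcal S_1$ and $\mathcal S_2$ are disjoint finite multisets of mutants and the sums count multiplicities.

\begin{ass}\label{ass:elc}
The numbers $q$ and $n$ are fixed. Almost surely, $M^*\geq0$ and $(U^*,M^*)$ satisfies the ELC. For each $t$, $\mathcal S_1$ and $\mathcal S_2$, the tie \eqref{eq:tie} has probability zero.
\end{ass}

This is Assumption 3 of \cite{msb} without its requirement that a child's birth almost surely differ from its parent's death. The following statement therefore contains Theorems 1 and 2 of that paper.

\begin{thm}\label{th:random}
Under Assumption \ref{ass:elc}, imposing the ELC almost surely leaves the set of solutions for $F=U^*M^*$ unchanged. In particular, it changes neither the expected number of solutions nor the probability, given $U^*$, that a fixed tree $U$ is a solution.
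\end{thm}

\begin{proof}
There are countably many possible ties, so almost surely none occurs. Apply Theorem \ref{th:det} below.
\end{proof}

\begin{thm}\label{th:det}
Suppose that $M^*\geq0$ has no ties and that $(U^*,M^*)$ satisfies the ELC. If $U$ is any tree with $M=U^{-1}U^*M^*\geq0$, then $(U,M)$ satisfies the ELC.
\end{thm}

\begin{proof}
Call $j$ \emph{alive} at $t\in[n]$ if $M^*_{j,t}>0$; this word always refers to the ground truth. By Definition \ref{def:times} and the true ELC, $j$ is alive exactly when $b_j\leq t<d_j^*$, and this interval is nonempty. If $u$ is the true parent of $j$, then $F_{u,:}\geq F_{j,:}\neq0$. Together with the true ELC, this gives
\begin{equation}\label{eq:edge}
b_u\leq b_j\leq d_u^*.
\end{equation}

Fix $v$. Give $v$ the charge $+1$, each of its children in $U$ the charge $-1$, and all other nodes the charge $0$. Let $a_j$ be the total charge on the true path from $r^*$ to $j$, endpoints included. Substituting \eqref{eq:ppm} into \eqref{eq:inverse} gives
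\begin{equation}\label{eq:charge}
M_{v,t}=\sum_j a_jM^*_{j,t}.
\end{equation}
The $a_j$ are integers. If this sum vanished while some term did not, its positive and negative terms would form a tie. Hence
\begin{equation}\label{eq:key}
M_{v,t}=0\implies a_j=0\text{ for every $j$ alive at $t$}.
\end{equation}

\emph{Condition \eqref{eq:extinct}.} Let $d_v\leq t\leq n$, and let $j$ be alive at $t$. On the true path from $r^*$ to $j$, take the last node $i$ with $b_i\leq d_v$. It exists because $b_{r^*}\leq b_v\leq d_v$. This node is alive at $d_v$: if $i=j$, then $d_v\leq t<d_i^*$, and otherwise the next node $k$ gives $d_v<b_k\leq d_i^*$. So $a_i=0$ by \eqref{eq:key}.

The nodes after $i$ are born after $d_v\geq b_v$, so none of them is $v$, the only node of positive charge. Thus $a_j\leq a_i=0$. As this holds for every $j$ alive at $t$, \eqref{eq:charge} gives $M_{v,t}\leq0$, and so $M_{v,t}=0$.

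\emph{Conditions \eqref{eq:lineage} and \eqref{eq:seen}.} Let $w\in\{v\}\cup\partial v$. Since $w$ has nonzero charge, either $a_w\neq0$, or $w$ has a true parent $u$ with $a_u\neq0$. Now $w$ is alive at $b_w$, and by \eqref{eq:edge} its true parent is alive at $b_w$ or at $b_w-1$. So \eqref{eq:key} yields a sample
\[
t\in\{b_w-1,b_w\}\quad\text{with}\quad M_{v,t}>0.
\]
By \eqref{eq:extinct}, which we have just proved, $t<d_v$. Hence $b_w\leq t+1\leq d_v$, which gives \eqref{eq:lineage}. Finally, take $w=v$. Since $F_{v,t}\geq M_{v,t}>0$, we have $b_v\leq t<d_v$, which is \eqref{eq:seen}.
\end{proof}

\begin{rmk}
The hypothesis on ties cannot be dropped. In example \eqref{eq:example}, let $M^*$ have the columns $(\frac13,\frac13,\frac13)^\top$ and $(\frac12,\frac13,\frac16)^\top$. The ground truth satisfies the ELC and the chain is a solution. But the chain has $b_2=d_2=1$ and $M_{2,2}=\frac16$, which violates \eqref{eq:extinct}.
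\end{rmk}

\begin{rmk}
The conclusion of \cite{msb} proposes allowing ties and coinciding times to have positive probability. For given $U$ and $U^*$, our proof needs to exclude at most $qn$ ties, one for each instance of \eqref{eq:key}. Suppose that Assumption \ref{ass:elc} is relaxed so that each tie has probability at most $p$ given $U^*$. Then imposing the ELC lowers the probability that $U$ is a solution by at most $qnp$, however often birth and death times coincide.
\end{rmk}

\subsection{Degeneracy under the DC}\label{sec:dc}

We now use the ensemble of \cite[Assumption 5]{msb}.

\begin{ass}\label{ass:bm}
The tree $U^*$ is uniform among rooted trees on $[q]$, where $q>2$. The rows of $M^*$ are independent of each other and of $U^*$. Each row starts at a uniform point of $[0,1]$. Given that point, it is a standard Brownian motion conditioned to stay nonnegative on $[0,n]$.
\end{ass}

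On a grid of $N$ steps, the DC require $r_N(M)\leq r_N(M^*)$, where
\[
r_N(M)=\sum_{k=1}^N\big\|M_{:,kn/N}-M_{:,(k-1)n/N}\big\|^2.
\]
As in \cite{msb}, probabilities involving the DC are taken in the limit $N\to\infty$.

Let $\mathcal D^+(U^*)$ consist of $U^*$ and the trees obtained from it by giving one leaf a new parent. Let $E$ be the expected number of solutions in $\mathcal D^+(U^*)$. Let $E'$ be the limit of the expected number of these that also satisfy the DC. Two lemmas determine these quantities.

\begin{lem}\label{lem:dc}
Let $M^*$ be as in Assumption \ref{ass:bm}, with $n>0$. For any fixed trees $U\neq U^*$, the abundances $M=U^{-1}U^*M^*$ satisfy
\[
\lim_{N\to\infty}\mathbb P\big(r_N(M)\leq r_N(M^*)\big)=0.
\]
\end{lem}

\begin{proof}
The matrix $A=U^{-1}U^*$ is invertible and has integer entries, so $\|A\|^2\geq q$. Suppose that equality holds. Then $A{\bf e}_j=\pm{\bf e}_{\sigma(j)}$ for a permutation $\sigma$. The diagonal of $U^*=UA$ gives $1=\pm U_{j,\sigma(j)}$. So every sign is positive, and $\sigma(j)$ is $j$ or a descendant of $j$ in $U$. A tree has no cycles, so $\sigma$ is the identity and $U=U^*$, a contradiction. Hence $\|A\|^2>q$.

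For a standard Brownian motion $B$ in $\mathbb R^q$, the law of large numbers gives
\[
r_N(AB)-r_N(B)\to n(\|A\|^2-q)>0
\]
in probability. Start $B$ uniformly in $[0,1]^q$. Given its starting point, $M^*$ is $B$ conditioned on an event whose probability is almost surely positive. The law of $M^*$ is therefore absolutely continuous with respect to that of $B$, and the same convergence holds with $M^*$ in place of $B$.
\end{proof}

\begin{lem}\label{lem:order}
Under Assumption \ref{ass:bm}, as $n\to\infty$,
\[
p_n\equiv\mathbb P(M^*_{1,:}\leq M^*_{2,:})=\frac1{36n}+O(n^{-2}).
\]
\end{lem}

This estimate is Lemma 5 of \cite{msb}; the Appendix gives our proof of it. The next theorem contains Theorem 3 of \cite{msb}.

\begin{thm}\label{th:dc}
Under Assumption \ref{ass:bm}, $E'=1$, and this remains true if all trees are counted in $E'$. Moreover,
\begin{equation}\label{eq:E}
E=1+(q-1)(q-2)(1-1/q)^{q-2}\,p_n.
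\end{equation}
In particular, for fixed $q$ and all sufficiently large $n$,
\[
E/E'\geq\frac{(q-1)(q-2)}{36en}.
\]
\end{thm}

\begin{proof}
The true tree is always a solution and always satisfies the DC. There are finitely many other trees, so Lemma \ref{lem:dc} gives $E'=1$ for either way of counting.

By \eqref{eq:inverse}, moving a leaf $j$ from parent $k$ to parent $i$ adds $M^*_{j,:}$ to row $k$, subtracts it from row $i$, and changes no other row. The new tree is a solution exactly when $M^*_{j,:}\leq M^*_{i,:}$, which has probability $p_n$ given $U^*$. Each leaf has $q-2$ moves, and distinct moves give distinct trees.

The Pr\"ufer code \cite{prufer} is a bijection from unrooted trees on $[q]$ to $[q]^{q-2}$, under which the nodes of degree one are the labels that do not occur. Given the root, each of the other $q-1$ nodes is therefore a leaf with probability $(1-1/q)^{q-2}$. This proves \eqref{eq:E}. The last claim follows from Lemma \ref{lem:order} and $(1-1/q)^{q-2}>1/e$.
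\end{proof}

\begin{rmk}
The proof of \cite[Lemma 4]{msb} omits the change in the row of the old parent $k$. This does not affect $E$, but it does affect the expression used there for the change in $r_N$. Our Lemma \ref{lem:dc} does not use that expression, and confirms the conclusion $E'=1$.
\end{rmk}

\section{Conclusion and future work}\label{sec:conclusion}

For noiseless data without ties, the ELC pass from the ground truth to every solution. Once an inferred mutant has vanished, every living true lineage has total charge zero, and no positive charge remains to be collected. In the finely sampled Brownian ensemble, the DC select the true tree because any other tree multiplies the abundances by an integer matrix of larger norm than the identity.

Both arguments use exact observations, and the second also uses arbitrarily fine sampling. It would be useful to know how many samples the DC need to single out the true tree, and how that number depends on measurement noise.

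\appendix[Proof of Lemma \ref{lem:order}]

We use the strong Markov property and the reflection principle \cite{mp}. The latter says that Brownian motion started at $x>0$ and killed at zero has density $\phi_n(z-x)-\phi_n(z+x)$ at time $n$, for $z>0$. Here $\phi_n$ is the centered Gaussian density of variance $n$.

Write $X$ and $Y$ for the two rows, and condition on their starting points $x,y\in(0,1]$. Only $x<y$ contributes to $p_n$. Up to a null event, $X\leq Y$ throughout exactly when the paths never meet, because a Brownian motion changes sign immediately after hitting zero.

Exchanging two independent Brownian paths after their first meeting preserves their joint law. It also preserves the event that both stay nonnegative, and it reverses their final order. Paths that meet therefore contribute zero to $\mathbb E\sgn(Y_n-X_n)$, and
\begin{equation}\label{eq:switch}
\mathbb P(X\leq Y\text{ on }[0,n])=\mathbb E\sgn(Y_n-X_n).
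\end{equation}

By the reflection principle and a change of variables, $X_n^2/(2n)$ has a density on $s>0$ proportional to
\[
e^{-s}\,\frac{\sinh\big(x\sqrt{2s/n}\big)}{x\sqrt{2s/n}}
=e^{-s}\Big(1+\frac{x^2s}{3n}+R\Big),
\]
where $0\leq R\leq4s^2e^{\sqrt{2s}}/n^2$ for $n\geq1$. After normalization, this density is
\[
e^{-s}\Big(1+\frac{x^2(s-1)}{3n}\Big)
\]
up to an error $O(n^{-2})$ in $L^1$, uniformly in $x$. The same holds for $Y$, with $y$ in place of $x$.

Let $S$ and $S'$ be independent exponential variables of mean one, and put $\varepsilon=\sgn(S'-S)$. By symmetry, $\mathbb E\varepsilon=0$ and
\[
\mathbb E(\varepsilon S')=-\mathbb E(\varepsilon S)=\tfrac12\mathbb E|S'-S|=\tfrac12.
\]
Since $X$ and $Y$ are independent, the right side of \eqref{eq:switch} equals, up to a uniform error $O(n^{-2})$,
\[
\mathbb E\Big[\varepsilon\Big(1+\frac{x^2(S-1)+y^2(S'-1)}{3n}\Big)\Big]=\frac{y^2-x^2}{6n}.
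\]
The integral of $y^2-x^2$ over $0<x<y<1$ is $1/6$. Hence $p_n=1/(36n)+O(n^{-2})$. \qed

\end{document}
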